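# Optimal Unsupervised Rejection on Arbitrary Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector is safer to use if it can pass doubtful cases to a person, but choosing those cases normally takes labels. Known label-free rejectors either assume that test data follow the training distribution or need the test set in advance. In this paper, we remove both requirements. We are given any detector, $2n$ unlabeled examples, and a class of VC dimension $d$ that contains the unknown ground truth. Our rejector processes a stream one example at a time and never sees a label. The stream may be any sequence chosen independently of the training set. Examples from the training distribution are rejected with probability at most $\rho$. For any fixed $\eta>0$, the long-run error rate is at most $(1+\eta)\varepsilon/(4\rho)+\tilde O(d/(\rho n))$, where $\varepsilon$ is the detector's unknown training error. The constant $1/4$ is optimal and the second term is optimal up to logarithms, even for rejectors that see the whole stream in advance. Moreover, with no training set at all, a label-free rejector attains the optimal mistake–rejection trade-off of fully supervised online learning, up to logarithms.

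## 1 Introduction

Anomaly detectors look for events such as fraud, intrusions and equipment failures. They are usually trained without labels, and they must judge each example when it arrives. The events that matter most need not resemble the training data or follow any distribution.

Learning to Reject [2, 3] limits the damage of a wrong prediction by letting the detector defer to a person. The usual methods need labels to decide when to defer. Perini and Davis [1] asked whether this can be done without them. Their method, RejEx, rejects scores near the decision threshold and bounds the rejection rate and the cost. Its analysis assumes that test and training data share a distribution. Without that assumption, any rule that is fixed after training can let almost every error through (Sec. 2).

Existing theory handles arbitrary test data in two ways. Transductive methods [4] need no test labels, but they inspect the whole test set before deciding. Sequential methods [7–11] decide immediately, but they receive labels along the stream. A deployed anomaly detector typically has neither resource.

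This paper shows that neither is needed. We make three contributions. First, we construct a rejector that is both online and label-free, for every detector and every VC class of possible ground truths. It also handles unknown instance-specific costs, which [1] lists as a limitation. Second, we prove that its guarantee is optimal, with the exact constant in the leading term, and that finite VC dimension is necessary. Third, we revisit the supervised sequential model, where a predictor receives labels but has no clean training set. There, the rejector can ignore all labels and lose only logarithmic factors. We also extend our rejector to attackers who observe its decisions, at the price of more unlabeled data.

## 2 Preliminaries and notation

**Anomaly Detection.** Let $P$ be an unknown distribution on a space $\mathcal X$. It may generate both normal examples and anomalies. A detector $g\colon\mathcal X\to\{0,1\}$ predicts $1$ for an anomaly, typically by thresholding a score. We treat $g$ as fixed. The rejector has its own unlabeled training set $D=(u_1,\dots,u_n,z_1,\dots,z_n)$, drawn i.i.d. from $P$. We call the $u_i$ *reference* examples and the $z_i$ *validation* examples. All functions below are assumed measurable.

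**Ground truth.** The possible true labelings form a known class $\mathcal H$. We allow partial labelings $h\colon\mathcal X\to\{0,1,*\}$, where $*$ means undefined [12]. A class *shatters* a tuple of examples if it realizes every $0/1$ pattern on it. In particular, it shatters the empty tuple exactly when it is nonempty. We assume that $\mathcal H$ has VC dimension at most $d\ge1$, so no longer tuple is shattered.

Partial labelings cover kernel scores. Take the unit ball of a kernel bounded by $1$, and leave the label undefined when the score is within $\theta$ of a fixed threshold. This class has VC dimension at most $1/\theta^2$.

The detector's error relative to $h$, and its validation error, are
$$\varepsilon(h)=P(h\ne g),\qquad \hat\varepsilon(h)=\tfrac1n\,|\{i: h(z_i)\ne g(z_i)\}|.$$
If $g\equiv0$ and $h$ is the true labeling, then $\varepsilon(h)$ is the contamination factor. The rejector knows neither the true $h$ nor these errors.

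**Learning to Reject.** Examples $x_1,x_2,\dots$ arrive in order. An example is *regular* if it is a fresh draw from $P$. The others are arbitrary, and the rejector is not told which are which. From $D$ and $x_1,\dots,x_{t-1}$, it computes a function $a_t\colon\mathcal X\to[0,1]$. It outputs $g(x_t)$ with probability $a_t(x_t)$ and rejects otherwise. Its *rejection rate* and its expected number of *accepted errors* are
$$\mathcal R_t=\mathbb E\int(1-a_t)\,dP,\qquad \mathrm{Err}_T(h)=\sum_{t\le T}a_t(x_t)\,\mathbf 1[h(x_t)=1-g(x_t)].$$
As in [4, 7], errors count on all examples and rejections count only on regular ones. If all rejections counted, even thresholds on the line would force a linear cost [13].

**Why a fixed rule fails.** Let $P$ be uniform on $[0,1]$, let $g\equiv0$, and let $\mathcal H$ consist of the indicators of single points. Draw $x\sim P$, declare it the only anomaly, and repeat it $T$ times. The detector is perfect on $P$. Yet any fixed rule with rejection rate $\rho$ accepts $(1-\rho)T$ errors on average.

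## 3 Methodology

We study the following problem.

***Given:*** An unlabeled dataset $D$, a detector $g$, a class $\mathcal H$, and a target rejection rate $\rho$;

***Do:*** Reject online and without labels, so that $\mathcal R_t\le\rho$ and few errors are accepted for every $h\in\mathcal H$.

We call our method **RejOn** (Rejecting Online). If $\mathcal H$ were finite, one could track each labeling and start rejecting wherever one of them has accumulated too many accepted errors. For an infinite class, a finite cover built from $D$ does not help, because it says nothing about irregular examples.

We instead replace $\mathcal H$ with finitely many advisors that may remain undecided (Sec. 3.1). A weighted vote of the advisors sets the rejection probability (Sec. 3.2). Sections 3.3 and 3.4 prove the two parts of our main result.

**Theorem 3.1 (Label-free rejection).** *Let $\rho\in(0,1]$ and $\eta\in(0,\frac12]$. Set*
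$$k=\lceil2d\log_2(n+1)\rceil,\qquad \Lambda=k\ln(2n^2+1)+\ln(2n)=O(d\log^2(n+1)).$$
*RejOn has the following properties.*

*(a) If $(x_1,\dots,x_{t-1})$ is independent of $D$, then $\mathcal R_t\le\rho$.*

*(b) For every $D$, every stream, every $T$ and every $h\in\mathcal H$,*
$$\mathrm{Err}_T(h)\le(1+12\eta)\frac{\hat\varepsilon(h)\,T}{4\rho}+\frac{12\Lambda}{\eta}\Big(1+\frac{T}{\rho n}\Big).\tag{1}$$

For example, take $n=T$ and a detector that is correct on $D$. With a suitable $\rho$, the accepted errors and the rejected regular examples both number $\tilde O(\sqrt{dT})$ in expectation.

*Remark.* Part (b) holds for all $h$ at once, so it is also a stability guarantee. If a retrained detector lies in $\mathcal H$ and nearly agrees with $g$ on the validation examples, it nearly agrees with $g$ on the accepted part of any stream.

### 3.1 Replacing the Class with Advisors

For $V\subseteq\mathcal H$, write $V^{x\to y}=\{h\in V:h(x)=y\}$. For a tuple $U$, let $S(V;U)$ be the number of sets of positions in $U$ whose examples $V$ shatters. Fix a reference sequence $u_1,\dots,u_r$ with prefixes $U_j=(u_1,\dots,u_j)$.

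**Definition 3.2 (Advisor).** Let $\Phi(\emptyset)=-\infty$. For nonempty $V$, let
$$\Phi(V)=\frac1r\sum_{j=0}^{r-1}\log_2S(V;U_j).$$
The *advisor* $A_V$ outputs a label $y$ at $x$ if
$$\Phi(V^{x\to1-y})\le\Phi(V)-\tfrac12,$$
preferring $0$ if both labels qualify. If neither qualifies, it outputs $\bot$ (undecided). We set $A_\emptyset\equiv0$.

A *correction* replaces $V$ by $V^{x\to y}$ at a point where $A_V(x)=1-y$. The next lemma shows that an advisor needs few corrections (P1) and is rarely undecided on regular examples (P2). The latter remains true when most of the reference is irregular (P3).

**Lemma 3.3.** *Let $k\ge2d\log_2(r+1)$ and $\delta\in(0,1)$. In P2 and P3, $V$ is fixed independently of the reference.*

- *P1. A sequence of corrections that leaves the class nonempty has length at most $k$.*
- *P2. If the reference is i.i.d. from $P$, then with probability at least $1-\delta$,*
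$$P(A_V=\bot)\le 2\,(k+2\ln(1/\delta))/r.$$
- *P3. Suppose a pool of $q$ examples contains $m\ge1$ i.i.d. draws from $P$, the rest being fixed. Let the reference be the first $r=\lceil q/2\rceil$ examples in a uniformly random order. Outside an event of probability at most $e^{-m/8}$ that does not depend on $V$, and a further event of probability at most $\delta$,*
$$P(A_V=\bot)\le16\,(k+2\ln(1/\delta))/m.$$

*Proof.* For nonempty $V$ we have $1\le S(V;U_j)\le(j+1)^d$, so $0\le\Phi(V)\le k/2$. Each correction lowers $\Phi$ by at least $1/2$. This proves P1.

For P2 and P3 we may assume $V\neq\emptyset$. Define
$$\Delta_j(x)=\log_2S(V;U_j,x)-\log_2S(V;U_j).$$
Subsets of shattered sets are shattered, so $0\le\Delta_j\le1$. A set shattered by $V^{x\to0}$ or by $V^{x\to1}$ is shattered by $V$. If both shatter it, then $V$ also shatters it together with $x$. Hence
$$S(V;U_j,x)\ge S(V^{x\to0};U_j)+S(V^{x\to1};U_j)\ge2\sqrt{S(V^{x\to0};U_j)\,S(V^{x\to1};U_j)}.$$
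If $A_V(x)=\bot$, both subclasses have potential above $\Phi(V)-\frac12$. Taking logarithms and averaging over $j$ then gives $\frac1r\sum_{j<r}\Delta_j(x)>\frac12$. By Markov's inequality,
$$P(A_V=\bot)\le\frac2r\sum_{j<r}\int\Delta_j\,dP.\tag{2}$$

Now reveal the reference one example at a time, including its position in the pool in the case of P3. Let $Z_j=\Delta_j(u_{j+1})$, and let $\mu_j$ be its conditional mean given the first $j$ steps. The $Z_j$ telescope, so $\sum_{j<r}Z_j\le k/2$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-Z_j}$ is at most $e^{-\mu_j/2}$. Thus $\mathbb E\exp\sum_{j<r}(\mu_j/2-Z_j)\le1$. With probability at least $1-\delta$, therefore,
$$\sum_{j<r}\mu_j\le k+2\ln(1/\delta).\tag{3}$$
In P2 we have $\mu_j=\int\Delta_j\,dP$, and (2) and (3) give the claim.

In P3, let $m_j$ be the number of i.i.d. examples not among the first $j$. The next example is one of them with conditional probability at least $m_j/q$, and its value is then a fresh draw. So $\mu_j\ge(m_j/q)\int\Delta_j\,dP$.

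Because $r-1\le q/2$, Hoeffding's inequality for sampling without replacement gives $m_{r-1}\ge m/4$, except with probability $e^{-m/8}$. In that case $m_j\ge m/4$ for all $j<r$. Combining (2), (3) and $q\le2r$ proves P3. ∎

### 3.2 Setting the Rejection Probability

Flip the defined values of every $h$ wherever $g=1$. This preserves the VC dimension, so from now on $g\equiv0$ and $h(x)=1$ marks an error. If $n<2/(\eta\rho)$, the right side of (1) exceeds $T$, and RejOn simply accepts everything. We therefore assume $n\ge2/(\eta\rho)$.

RejOn uses $u_1,\dots,u_n$ as the reference. It cuts the stream into windows of $n$ rounds and restarts in each. We number the rounds within the current window.

**Experts.** An *instruction* names a round $\tau\le n$ and one constraint. The constraint is either $h(z_i)=0$ for some $i\le n$, or $h(x_i)=1$ for some $i<\tau$. An *expert* $\xi$ is a set of at most $k$ instructions. Instructions refer only to indices, so the experts can be listed before the window starts. Their number is
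$$N\le(2n^2+1)^k=e^{\Lambda}/(2n).$$
At round $t$, the expert's class $V_\xi$ consists of the $h\in\mathcal H$ that satisfy its instructions with $\tau\le t$.

**Flags and budgets.** Suppressing the index $t$, define
$$\varphi_\xi(x)=\mathbf 1[A_{V_\xi}(x)\ne0],\qquad C_\xi=|\{i:A_{V_\xi}(z_i)=1\}|,$$
$$p_\xi=(1+\eta)^2\,\frac{C_\xi+5\Lambda/\eta}{n},\qquad b_\xi=\frac{p_\xi}{4\rho}.$$
The expert *flags* $x$ if $\varphi_\xi(x)=1$, and $p_\xi$ is an upper estimate of how often it flags a regular example. The expert is *awake* if $b_\xi\le1$.

**Decision.** All weights $w_\xi$ start at $1$. With both sums taken over the awake experts, set
$$v_t(x)=\frac{\sum w_\xi\varphi_\xi(x)}{\sum w_\xi p_\xi},\qquad a_t(x)=\max\{0,\,1-\rho\,v_t(x)\}.$$
If no expert is awake, set $v_t=0$. After seeing $x_t$, update each awake expert by
$$w_\xi\leftarrow w_\xi\big(1+\eta\,(a_t(x_t)\varphi_\xi(x_t)-b_\xi)\big).$$
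An expert thus gains influence when the examples it flags are accepted more often than its budget allows.

### 3.3 Bounding the Rejection Rate

*Proof of Theorem 3.1(a).* Condition on the stream before round $t$, which leaves the distribution of $D$ unchanged. Fix an expert $\xi$. Its class is independent of the reference. By P2, except with probability $e^{-\Lambda}$,
$$n\,P(A_{V_\xi}=\bot)\le2(k+2\Lambda)\le6\Lambda.$$

Next, condition on the reference and on the at most $k$ validation examples that $\xi$ names. This fixes the advisor and $\pi=P(A_{V_\xi}=1)$. The other validation examples are still i.i.d., so conditionally
$$\mathbb E\,e^{-\eta C_\xi}\le\exp\big(-(1-e^{-\eta})(n-k)\pi\big).$$
Apply Markov's inequality and $1-e^{-\eta}\ge\eta/(1+\eta)$. Except with probability $e^{-\Lambda}$,
$$n\pi\le k+(1+\eta)(C_\xi+\Lambda/\eta).$$
Adding the two bounds, and using $k\le\Lambda$ and $\eta\le\frac12$, gives
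$$n\int\varphi_\xi\,dP\le(1+\eta)C_\xi+8\Lambda+\Lambda/\eta\le\frac{n\,p_\xi}{1+\eta}.$$

This holds for all experts together, except with probability $2Ne^{-\Lambda}\le1/n$. When it does, $\int v_t\,dP\le1/(1+\eta)$ for *any* weights. It therefore does not matter that the weights depend on $D$. Since $1-a_t\le\rho v_t$ and $n\ge2/(\eta\rho)$,
$$\mathcal R_t\le\frac{\rho}{1+\eta}+\frac1n\le\rho.\qquad∎$$

### 3.4 Bounding the Errors and the Test Time Cost

*Proof of Theorem 3.1(b).* Consider the first $\ell\le n$ rounds of a window.

**Every expert stays near its budget.** For $v\ge0$ we have $v\max\{0,1-\rho v\}\le1/(4\rho)$. Summing over the awake experts,
$$\sum w_\xi\,a_t(x_t)\varphi_\xi(x_t)=a_t(x_t)v_t(x_t)\sum w_\xi p_\xi\le\sum w_\xi b_\xi.$$
So the total weight never increases, and every weight stays below $e^\Lambda$.

Fix an expert. Write $y_t=a_t(x_t)\varphi_\xi(x_t)$, and let $b_t$ be its budget at round $t$. When it is awake, $y_t,b_t\in[0,1]$ and hence $(y_t-b_t)^2\le y_t+b_t$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$, its log-weight grows by at least $\eta[(1-\eta)y_t-(1+\eta)b_t]$. When it is not awake, this expression is negative and the weight is unchanged. Summing over all rounds gives
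$$\sum_{t\le\ell}y_t\le\frac{1+\eta}{1-\eta}\sum_{t\le\ell}b_t+\frac{2\Lambda}{\eta}.\tag{4}$$

**One expert flags almost all errors.** Given $h$, start with $V=\mathcal H$ and make the following corrections.

- Before each round, while some $z_i$ has $h(z_i)=0$ and $A_V(z_i)=1$, replace $V$ by $V^{z_i\to0}$.
- After round $t$, if $h(x_t)=1$ and $A_V(x_t)=0$, replace $V$ by $V^{x_t\to1}$.

The class always contains $h$, so by P1 there are at most $k$ corrections. Some expert therefore has exactly these classes in rounds $1,\dots,\ell$. By the first rule, it always has $C_\xi\le n\hat\varepsilon(h)$. By the second, it flags all but at most $k$ of the rounds with $h(x_t)=1$.

**Combining the two.** By (4), the window contributes at most
$$k+\frac{2\Lambda}\eta+\frac{(1+\eta)^3}{1-\eta}\cdot\frac{\ell}{4\rho}\Big(\hat\varepsilon(h)+\frac{5\Lambda}{\eta n}\Big)$$
to $\mathrm{Err}_T(h)$. For $\eta\le\frac12$ we have $(1+\eta)^3/(1-\eta)\le1+12\eta\le7$ and $k+2\Lambda/\eta\le3\Lambda/\eta$. Summing over at most $1+T/n$ windows gives (1). ∎

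Errors often differ in cost, and the costs may themselves be unknown. Let $c(x)\in[0,1]$ be the cost of accepting the detector's prediction at $x$. Suppose we know only that $c$ lies in a class $\mathcal C$.

For $\alpha\in(0,1]$ and a level $\lambda$, label $x$ by $0$ if $c(x)\le\lambda$, by $1$ if $c(x)\ge\lambda+\alpha$, and by $*$ otherwise. As $c$ varies, this defines a class $\mathcal H_\lambda$. Let $d_\alpha$ be the largest VC dimension of these classes. It is at most the fat-shattering dimension of $\mathcal C$ at margin $\alpha/2$. For constant false positive and false negative costs, with fully defined labelings, $d_\alpha\le d$.

**Corollary 3.4 (Instance-specific costs).** *There is a rejector that satisfies Theorem 3.1(a) and, for every $D$, every stream and every $c\in\mathcal C$,*
$$\frac1T\sum_{t\le T}a_t(x_t)c(x_t)\le(1+12\eta)\frac{\hat c}{4\rho}+2\alpha+\frac{12\Lambda}{\eta}\Big(\frac1T+\frac1{\rho n}\Big).$$
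*Here $\hat c=\frac1n\sum_ic(z_i)$, and $\Lambda$ is computed with $d=O(d_\alpha+\log(2/\alpha))$.*

*Proof.* Run RejOn on the union of the classes $\mathcal H_{j\alpha}$ for $1\le j\le1/\alpha$. If the union shatters $s$ points, Sauer's lemma gives $2^s\le\alpha^{-1}\sum_{i\le d_\alpha}\binom si$. Hence $s=O(d_\alpha+\log(2/\alpha))$. Apply (1) at each level, multiply by $\alpha$, and add. The claim follows from
$$c-2\alpha\le\alpha\sum_{j\ge1}\mathbf 1[c\ge(j+1)\alpha],\qquad\alpha\sum_{j\ge1}\mathbf 1[c>j\alpha]\le c.\qquad∎$$

Suppose that rejecting a regular example costs $c_r$, that every $d_\alpha$ is finite, and that $\int c\,dP\le\bar c$ for a known $\bar c\in(0,c_r]$. Choose $\rho=\sqrt{\bar c/(4c_r)}$, and let $\alpha,\eta\to0$ slowly as $n,T\to\infty$. On every stream independent of $D$, the expected cost per example is then at most $\sqrt{c_r\bar c}+o(1)$.

## 4 Related work

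We know of no earlier rejector with these guarantees that is both online and label-free. **Three** lines of work come closest.

**1) Rejection under a fixed distribution.** Classical methods tune the rejector on labeled data [2, 3]. RejEx [1] needs no labels and is cheap to run. Its rule is fixed after training, so the example of Sec. 2 applies to it.

**2) Transductive rejection.** Goldwasser et al. [4] handle arbitrary test examples when the test set is available in advance. For realizable data they obtain error and rejection rates of $\tilde O(\sqrt{d/n})$. Their URejectron variant uses no labels and is the closest predecessor of Theorem 3.1. Later work treats a fixed cost for every rejection [5] and efficient algorithms for structured training distributions [6]. Theorem 3.1 matches the rate of [4] up to logarithms, without looking ahead.

**3) Sequential rejection with labels.** Goel et al. [7] introduced i.i.d. streams with injected examples and label feedback, and handled all VC classes when $P$ is known. For unknown $P$, Edelman and Goel [8] proved an $\Omega(\sqrt T)$ lower bound. Yu and Blanchard [9] gave the first sublinear bounds for all VC classes, for injections fixed in advance. Blanchard et al. [10] then obtained tight trade-offs, and Montasser [11] studies agnostic labels. All of these works receive labels along the stream.

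Our proofs borrow several tools. The inequality for counting shattered sets goes back to Pajor [14], and Alon et al. [12] use this count as a potential. Abstaining when neither label lowers a shattering potential is the idea of [7]. Experts indexed by their update times appear in [15], and [9] aggregates abstaining learners indexed by rounds. We also use prefix averaging as in [16], a sample compression argument [17], and the weight update of [18]. Our main new step is to follow all possible labelings at once while sharing a single rejection budget among them.

## 5 Optimality and extensions

We address four questions. The proofs are in the Supplement.

- **Q1.** Can the bound of Theorem 3.1 be improved?
- **Q2.** Can one reject without labels and without a training set?
- **Q3.** Would that rejector do better with labels?
- **Q4.** What if an attacker observes the decisions?

**Q1. Lower bounds.** Here we let a rejector see the entire stream in advance. Call it *$\rho$-valid* if, for every $P$ and $t$, it rejects $x_t$ with probability at most $\rho$ whenever $x_t\sim P$ and $D$, $x_t$ and the rest of the stream are independent. RejOn is $\rho$-valid.

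**Theorem 5.1.** *For each $d$ there is a class $\mathcal T_d$ of VC dimension $d$ such that, for $g\equiv0$, every $\rho$-valid label-free rejector satisfies the following.*

*(a) If $\rho\le\frac12$ and $2\rho/\varepsilon$ is a positive integer, then some $P$, stream and $h\in\mathcal T_d$ have $\varepsilon(h)=\varepsilon$ and $\mathbb E\,\mathrm{Err}_T(h)\ge\varepsilon T/(4\rho)$.*

*(b) If $\rho\le\frac15$ and $d\le\rho n$, then some $P$, stream and $h\in\mathcal T_d$ have $\varepsilon(h)=0$ and $\mathbb E\,\mathrm{Err}_T(h)\ge dT/(176\rho n)$.*

Both terms of (1) that grow with $T$ are thus necessary. The constructions adapt the lower bounds of [4]. They use finitely many points, so they embed in any class of infinite VC dimension. For such a class, taking $d=\lfloor\rho n\rfloor$ in (b) gives a constant error rate however large $n$ is.

**Q2. No training set.** We now adopt the model of [7] with injections fixed in advance. The examples in an unknown, fixed set of rounds are i.i.d. from an unknown $P$, and the others are fixed beforehand. No training set or detector is given. A predictor must learn from labels, but we withhold all labels from the rejector.

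**Theorem 5.2.** *For every integer $1\le L\le T$ there is a randomized online rejector that sees no labels and has the following properties.*

*(a) It rejects at most $3L+56L\ln(T/L)$ regular examples in expectation.*

*(b) Suppose the labels agree with some $h\in\mathcal H$. A predictor that receives the label of each accepted example after predicting it, and no other labels, can guarantee $O\big(dT\log^2(T+1)/L\big)$ mistakes on the accepted examples.*

A single sequence of rejections therefore serves every possible ground truth. A suitable $L$ gives $\tilde O(\sqrt{dT})$ mistakes and rejected regular examples in total.

When rejected examples stay unlabeled, Yu and Blanchard [9] obtain $O(T^{3a})$ mistakes with $\tilde O(d^{10/3}T^{1-a})$ rejections, for $a\in[0,\frac13]$. Theorem 5.2 gives $O(T^{a})$ mistakes with $\tilde O(dT^{1-a})$ rejections.

**Q3. Access to labels.** Perini and Davis [1] found experimentally that labels barely improve their rejection threshold. In the model of Q2, a worst-case counterpart holds: labels can improve the product of the two bounds in Theorem 5.2 by at most a factor $O(\log^3(T+1))$. This follows from the lower bound of [8–10], which we reprove in the form we need.

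**Proposition 5.3.** *Let $B\ge d$ be an integer. Suppose a learner for $\mathcal T_d$ sees every past label and rejects at most $B$ regular examples in expectation on every instance. Then on some instance it makes at least $\frac d{23}\lfloor T/(4B)\rfloor$ mistakes in expectation.*

**Q4. Adaptive attackers.** We return to the setting without any labels. An attacker now knows $P$, $g$ and $\mathcal H$, and sees all past examples and decisions. In each round it either chooses the example or lets a regular one through. It does not see $D$ or the rejector's coins, but the decisions may leak information about $D$. We control this leak with the differential privacy technique of Hassidim et al. [19].

**Theorem 5.4.** *Let $\delta=\rho/(20T)$ and $K=\lceil16\sqrt T\ln^{3/2}(1/\delta)\rceil$. With $2nK$ unlabeled training examples, there is a rejector that rejects at most $\rho T$ regular examples in expectation against every such attacker. It always satisfies*
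$$\mathrm{Err}_T(h)=O\Big(\frac{\hat\varepsilon(h)T}{\rho}+\Lambda+\frac{\Lambda T}{\rho n}\Big)\quad\text{for all }h\in\mathcal H,$$
*where $\hat\varepsilon$ is computed on all $nK$ validation examples.*

For instance, with $T$ training examples on which the detector is correct, both counts can be made $\tilde O(\sqrt d\,T^{3/4})$.

## 6 Conclusion and Limitations

We showed that any detector can be given a reject option that protects it on arbitrary streams, with no labels and no view of the future. This is possible for every VC class of ground truths and for no class of infinite VC dimension. The worst-case long-run error is $\varepsilon/(4\rho)$ to leading order, plus a sampling term that we determine up to logarithms. When a predictor does receive labels but has no clean training set, the rejector can ignore them at a logarithmic price.

**Limitations.** Our results are information-theoretic, and we report no experiments. RejOn maintains $n^{O(d\log n)}$ experts, so it is not a practical replacement for RejEx. It may reject irregular examples freely, and we do not claim that it lowers the cost when every test example is regular. Theorem 5.2 requires injections fixed in advance. Finally, we have not determined the exact logarithmic factors, nor whether the extra data in Theorem 5.4 are necessary.

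## References

[1] L. Perini and J. Davis. Unsupervised anomaly detection with rejection. NeurIPS, 2023.

[2] C. K. Chow. On optimum recognition error and reject tradeoff. IEEE Trans. Inf. Theory, 1970.

[3] C. Cortes, G. DeSalvo and M. Mohri. Learning with rejection. ALT, 2016.

[4] S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[5] A. T. Kalai and V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS, 2021.

[6] S. Goel, A. Shetty, K. Stavropoulos and A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742, 2024.

[7] S. Goel, S. Hanneke, S. Moran and A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.

[8] E. Edelman and S. Goel. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.

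[9] J. Yu and M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

[10] M. Blanchard, E. Edelman, S. Goel, S. Narayanan and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

[11] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.

[12] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[14] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.

[15] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[16] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

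[17] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[18] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[19] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.

[20] C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.

# Supplement

## A Theoretical Results

### A.1 Proof of Theorem 5.2

Set $k=\lceil2d\log_2(T+1)\rceil$ and $\Lambda'=k\ln(2T+1)+\ln T$. Use windows of $L$ rounds, and reject the whole first window. At the start of each later window, take all earlier examples as the pool and draw the reference as in P3.

An expert is now a set of at most $k$ pairs $(\tau,y)$, with distinct rounds $\tau$ of the window and $y\in\{0,1\}$. It starts with $V=\mathcal H$ and replaces $V$ by $V^{x_\tau\to y}$ after round $\tau$, whether or not that round was accepted. There are at most $(2L+1)^k\le e^{\Lambda'}/T$ experts. Each has weight $1$ at the start of the window.

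Reject $x_t$ if the experts whose advisors are undecided at $x_t$ hold more than a $\Lambda'/L$ share of the total weight. Otherwise, accept $x_t$ and double the weights of those experts. This rule uses no labels.

**(a)** Consider a regular round $t$ with $m\ge1$ regular rounds before its window. The experts' classes depend only on earlier examples of the window, which are independent of the pool and its ordering. Condition on those examples, apply P3 with $\delta=e^{-\Lambda'}$, and take a union bound. Except with probability $e^{-m/8}+1/T$, every expert is undecided on a set of $P$-mass at most $48\Lambda'/m$.

The example $x_t$ is a fresh draw. By Markov's inequality, it is rejected with probability at most
$$\frac{48L}m+e^{-m/8}+\frac1T\le\frac{56L}m+\frac1T.$$
The $i$-th regular example has $m\ge i-L$. Counting the first $2L$ regular examples in full, the expected number rejected is at most
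$$2L+1+56L\sum_{m=L+1}^T\frac1m\le3L+56L\ln(T/L).$$

**(b)** Each accepted round multiplies the total weight by at most $1+\Lambda'/L$. The total is therefore at most $e^{2\Lambda'}$ throughout the window. It follows that every expert is undecided in at most $2\Lambda'/\ln2\le3\Lambda'$ accepted rounds.

Define a *strategy* as an expert together with a string of $\lfloor3\Lambda'\rfloor$ bits. In an accepted round $\tau$, it predicts $y$ if the expert contains $(\tau,y)$. Otherwise it follows the advisor, using its next unread bit when the advisor is undecided. There are at most $2^{5\Lambda'}$ strategies.

Given the true $h$, consider the expert that makes a correction exactly when its advisor gives the wrong label in an accepted round. It exists by P1. With the right bit string, it is correct in every accepted round of the window.

The predictor follows the majority of the strategies that have made no mistake so far in the window. Each of its mistakes removes at least half of them, so it makes at most $5\Lambda'$ mistakes per window. The total is at most $5\Lambda'\lceil T/L\rceil$. ∎

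### A.2 Proofs of Theorem 5.1 and Proposition 5.3

Take $d$ disjoint infinite rooted trees in which every node has children numbered $0,1,2,\dots$. A member of $\mathcal T_d$ chooses one infinite path from each root and labels exactly the nodes on these paths by $1$. Two nodes of one tree cannot be shattered, whereas a set with one child of each root can. The VC dimension is thus $d$.

In each proof, every path moves to a uniformly random child among $1,\dots,b$, independently at each step. Averaging then yields a fixed instance. Let $o$ be child $0$ of the first root, which always has label $0$.

**Theorem 5.1(a).** Let $b=2\rho/\varepsilon$, and let $Q$ be uniform on children $1,\dots,b$ of the first root. Let $P$ be $2\rho Q$ plus mass $1-2\rho$ at $o$. Then $\varepsilon(h)=\varepsilon$.

Draw the stream i.i.d. from $Q$. Since $P\ge2\rho Q$, validity implies that each example is rejected with probability at most $\frac12$. The decisions are independent of $h$. Each round therefore gives an accepted error with probability at least $1/(2b)=\varepsilon/(4\rho)$.

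**Theorem 5.1(b).** Let $b=\lceil32\rho n/d\rceil$, so that $b\ge32$ and $db\le33\rho n\le8n$. Let $Q$ be uniform on children $1,\dots,b$ of all the roots, and draw the stream i.i.d. from $Q$.

To generate a training example, choose each of these $db$ nodes with probability $1/(8n)$, and choose $o$ otherwise. If the chosen node has label $1$, replace it by $o$. This defines $P$, and $\varepsilon(h)=0$.

Call a node *unseen* if it was never chosen while generating $D$. Let $x^*$ be the path node at the depth of $x_t$ in its tree. Let $G$ be the event that $x_t$ and $x^*$ are distinct and both unseen. Then
$$\Pr(G)\ge1-\tfrac14-\tfrac14-\tfrac1b\ge\tfrac7{16}.$$

Condition on the stream, the rejector's coins, the training choices before replacement, and the paths in the other trees. The node $x^*$ is still uniform on $b$ siblings, and the rejector acts identically for all unseen values of $x^*$. If $x_t$ is unseen and this common action is to accept, an error occurs with conditional probability $1/b$. Hence
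$$\Pr(\text{accepted error})\ge\frac{\Pr(G)-\Pr(G,\ \text{reject})}{b}.\tag{5}$$

On $G$, the example $x_t$ has label $0$. On nodes with label $0$ we have $P\ge\frac{db}{8n}Q$. Validity thus gives $\Pr(G,\text{reject})\le8n\rho/(db)\le\frac14$. The right side of (5) is at least $3/(16b)\ge d/(176\rho n)$. ∎

**Proposition 5.3.** Let $b=\lceil16B/d\rceil$, so that $16\le b\le17B/d$. Form $\lfloor T/(4B)\rfloor$ blocks of $4B$ rounds, and fill any remaining rounds with $o$. In block $j$, draw examples i.i.d. uniformly from children $1,\dots,b$ of the $d$ path nodes at depth $j-1$.

Given $h$, the blocks are independent, so any one of them can be regarded as the set of regular rounds. The learner therefore rejects at most $B$ examples per block in expectation.

Call a node unseen if it has not appeared earlier in the block, and define $x^*$ and $G$ as above. Then $\Pr(G)\ge1-8B/(db)-1/b\ge7/16$.

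Condition on $x_1,\dots,x_t$, the learner's coins, the paths in the other trees, and the ancestors of $x^*$. Again $x^*$ is uniform, and the learner acts identically for all its unseen values. If $G$ is possible, these values include $x_t$ and at least one other node. Either prediction is then wrong with conditional probability at least $1/b$, so (5) holds.

Summing (5) over a block gives at least $(7B/4-B)/b\ge d/23$ expected mistakes. ∎

### A.3 Proof of Theorem 5.4

Split the training set into parts $D_1,\dots,D_K$ of size $2n$. Run one copy of RejOn on each part, with target rate $\rho/16$ and $\eta=\frac12$. The function $a_t^i$ of copy $i$ depends only on $D_i$ and the earlier examples. Accept with probability
$$a_t(x)=\psi\Big(\frac1K\sum_ia_t^i(x)\Big),\qquad\psi(s)=\frac1{1+\delta^{4s-2}}.$$
We have $\psi(s)\le\delta$ for $s\le\frac14$, and $1-\psi(s)=\psi(1-s)$. So, on $[0,1]$,
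$$\psi(s)\le4s+\delta,\qquad1-\psi(s)\le4(1-s)+\delta.\tag{6}$$
Theorem 3.1(b) holds for every stream. Averaging it over the copies and applying the first inequality of (6) proves the error bound.

For the rejection bound, note that $\ln\psi$ and $\ln(1-\psi)$ are $4\ln(1/\delta)$-Lipschitz. Given the examples so far, replacing one part $D_i$ changes the probability of either decision by a factor of at most $e^\kappa$, where
$$\kappa=\frac{4\ln(1/\delta)}K\le\frac1{4\sqrt{T\ln(1/\delta)}}.$$
The advanced composition theorem [20] states that $T$ adaptively chosen $\kappa$-differentially private steps are together $(\kappa',\delta)$-differentially private, with
$$\kappa'=\kappa\sqrt{2T\ln(1/\delta)}+T\kappa(e^\kappa-1).$$
Here $\kappa'\le1$. Thus, for two training sets that differ in one part, any $[0,1]$-valued function $F$ of the interaction satisfies $\mathbb EF\le e\,\mathbb E'F+\delta$.

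Let $R(D_i,x_{<t})=\int(1-a_t^i)\,dP$. Let $x'$ be the stream produced when $D_i$ is replaced by an independent copy. Then $x'$ is independent of $D_i$. Apply the privacy inequality conditionally on both training sets, and then apply Theorem 3.1(a):
$$\mathbb E\,R(D_i,x_{<t})\le e\,\mathbb E\,R(D_i,x'_{<t})+\delta\le\frac{e\rho}{16}+\delta.$$
By the second inequality of (6), the probability that round $t$ is regular and rejected is at most $e\rho/4+5\delta\le\rho$. Summing over $t$ completes the proof. ∎
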